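\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{\bf A short proof of the recovery bounds for $q$-ratio sparsity minimization with $1<q\leq\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the error bounds of Zhou and Yu for $\ell_1/\ell_q$ minimization in terms of $q$-ratio constrained minimal singular values (CMSV), for all $1<q\leq\infty$ and with the original constants. Their main theorem follows from one application of H\"older's inequality to an explicit sparse vector. The same vector gives their bounds for compressible signals. For $1<q\leq 2$, a separate estimate of its norm also weakens their sparse recovery condition to the one known for $\ell_1$-minimization.
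\end{abstract}

\noindent
{\bf Keywords}: Compressive sensing, $q$-ratio sparsity, $q$-ratio CMSV, H\"older's inequality\\

\noindent
{\bf Mathematics Subject Classification (2010)}: 94A12, 94A20.

\section{Introduction}

Compressive Sensing is concerned with reconstructing a sparse signal $x\in\mathbb{R}^N$ from data $y=Ax+\varepsilon$, where $A\in\mathbb{R}^{m\times N}$ has few rows and $\norm{\varepsilon}_2\leq\eta$. The standard method selects the vector of least $\ell_1$ norm that fits the data, see the monograph \cite{FR}. A scale invariant alternative is to minimize a ratio of norms, such as $\ell_1/\ell_2$ \cite{RWDL}.

Several global guarantees are available for the ratio methods. Xu, Narayan, Tran and Webster \cite[Theorem 4.1]{XNTW} showed that $\ell_1/\ell_2$ minimization recovers all $k$-sparse signals when this ratio exceeds $3\sqrt{k}$ on the kernel of $A$. Zhou and Yu \cite{ZY} treated $\ell_1/\ell_q$ for every $1<q\leq\infty$ in the presence of noise. Their main result, Theorem 1 there, bounds the error for sparse signals by means of the $q$-ratio CMSV, and their Theorem 2 covers compressible signals. Zhou \cite{Z} carried both results over to block sparsity, and Yu and Huang \cite[Theorem 4.3]{YH} recently extended the kernel condition to $\ell_p/\ell_q$. All of these proofs bound the numerator and the denominator of the ratio separately. They split the error over the support of $x$ and its complement, and they apply H\"older's inequality both to a part of the error and to the signal. For the $\ell_1$ numerator, all arrive at the constant $3$.

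This paper makes two contributions. (1) We prove the main theorem of \cite{ZY} by a single chain of three inequalities, which passes through one auxiliary $k$-sparse vector. The compressible case is then obtained from the same vector. (2) As a by-product, we replace $3$ by the optimal constant $2$ when $1<q\leq2$, which addresses the question of sharper conditions raised in the conclusion of \cite{ZY}. The first part does not depend on the second.

The paper proceeds as follows. Section 2 recalls the $q$-ratio sparsity and the recovery method. Section 3 contains the short proof. Section 4 gives the sharper condition, and Section 5 concludes.

Throughout, $q\in(1,\infty]$, with $1/q=0$ and $\frac{q}{q-1}=1$ when $q=\infty$, and $k\leq N$ is a positive integer. For $z\in\mathbb{R}^N$, we write $|z|$ for the \emph{vector} with entries $|z_i|$. Inequalities between vectors are entrywise. A vector $z$ is $k$-sparse if it has at most $k$ non-zero entries, in which case H\"older's inequality gives $\sum_i z_i\leq k^{1-1/q}\norm{z}_q$. We denote by $\sigma_{k,1}(z)$ the sum of the $N-k$ smallest entries of $|z|$, which is the $\ell_1$ distance from $z$ to the $k$-sparse vectors.

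\section{$q$-ratio sparsity}

We begin with the two quantities that appear in the statements.

\begin{definition}(\cite{L,ZY19})
The $q$-ratio sparsity of a non-zero $z\in\mathbb{R}^N$, and the $q$-ratio CMSV of $A$ at a level $s\geq1$, are
\begin{align*}
s_q(z)=\left(\frac{\norm{z}_1}{\norm{z}_q}\right)^{\frac{q}{q-1}},\qquad
\rho_{q,s}(A)=\min_{z\neq0,\ s_q(z)\leq s}\frac{\norm{Az}_2}{\norm{z}_q}.
\end{align*}
\end{definition}

The method of \cite{ZY} minimizes $s_q$ over the vectors that fit the data, that is, it solves
\begin{align}
\min_{z\neq0}\ \frac{\norm{z}_1}{\norm{z}_q}\quad\text{subject to}\quad\norm{y-Az}_2\leq\eta. \label{P}
\end{align}
About a solution $\hat x$ we use only that it is feasible and that its objective value is at most that of $x$. Feasibility of $x$ and $\hat x$ gives $\norm{Ah}_2\leq2\eta$ for the error $h=\hat x-x$. So if $\rho_{q,s}(A)>0$, the definition says that
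\begin{align}
\norm{h}_1\leq s^{1-1/q}\norm{h}_q\quad\Longrightarrow\quad\norm{h}_q\leq\frac{2\eta}{\rho_{q,s}(A)}. \label{cmsv}
\end{align}
This use of the CMSV goes back to Tang and Nehorai \cite{TN} and is the same as in \cite{ZY19,ZY}. The content of a recovery theorem is the inequality on the left of (\ref{cmsv}).

\section{Recovery analysis}

We first prove the main theorem of Zhou and Yu.

\begin{theorem}(Exactly sparse recovery, \cite[Theorem 1]{ZY})
Let $1<q\leq\infty$, let $x\neq0$ be $k$-sparse, and assume that $\rho:=\rho_{q,3^{\frac{q}{q-1}}k}(A)>0$. Then every solution $\hat x$ of (\ref{P}) satisfies
\begin{align*}
\norm{\hat x-x}_q\leq\frac{2\eta}{\rho},\qquad
\norm{\hat x-x}_1\leq\frac{6k^{1-1/q}\eta}{\rho}.
\end{align*}
\end{theorem}

\noindent
{\bf Remark.} If the error were itself sparse, H\"older's inequality would settle the matter. We therefore exchange it for a sparse vector that has at least the same total mass and a comparable $\ell_q$ norm.

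\medskip\noindent
{\bf Proof.} Put $h=\hat x-x$, $\lambda=\norm{\hat x}_q/\norm{x}_q$ and
\begin{align}
v=|h|+\big(|x|-|\hat x|\big)+(\lambda-1)|x|. \label{v}
\end{align}
Then
\begin{align}
\norm{h}_1\ \leq\ \sum_i v_i\ \leq\ k^{1-1/q}\norm{v}_q\ \leq\ 3k^{1-1/q}\norm{h}_q. \label{chain}
\end{align}
The first inequality reads $\norm{\hat x}_1\leq\lambda\norm{x}_1$, which is the optimality of $\hat x$. The second is H\"older's inequality, since $v$ vanishes wherever $x$ does. The third holds because each of the three terms in (\ref{v}) has $\ell_q$ norm at most $\norm{h}_q$: indeed, $\big||x_i|-|\hat x_i|\big|\leq|h_i|$ and $|\lambda-1|\norm{x}_q=\big|\norm{\hat x}_q-\norm{x}_q\big|\leq\norm{h}_q$. Now (\ref{cmsv}) gives the $\ell_q$ bound, and (\ref{chain}) turns it into the $\ell_1$ bound. \hfill$\Box$

\medskip\noindent
{\bf Remark.} For comparison, let $S$ be the support of $x$, and let $h_S$ be the restriction of $h$ to $S$. The proof in \cite{ZY}, which is also elementary, bounds $\norm{x+h}_1$ from below by splitting over $S$ and $S^c$. It inserts this bound into the optimality inequality and cancels terms to obtain a cone condition for $h_{S^c}$. It then adds back $h_S$, applies H\"older's inequality to $h_S$, and finally uses $s_q(x)\leq k$. The chain (\ref{chain}) needs no splitting of the error, no intermediate cone condition and no estimate of $s_q(x)$. Optimality and sparsity each enter once, and the constant $3$ is the number of terms in (\ref{v}).

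\medskip
The chain also contains the noiseless results of \cite[Proposition 3 and Corollary 1]{ZY}.

\begin{cor}
Suppose that $s_q(h)>3^{\frac{q}{q-1}}k$ for all non-zero $h\in\ker(A)$, as is the case when $\rho_{q,3^{\frac{q}{q-1}}k}(A)>0$. Then every $k$-sparse $x\neq0$ is the unique solution of (\ref{P}) with $y=Ax$ and $\eta=0$.
\end{cor}

\noindent
{\bf Proof.} If $\hat x$ is feasible and its objective value is at most that of $x$, then $h=\hat x-x$ lies in $\ker(A)$ and satisfies (\ref{chain}). Hence $h=0$. \hfill$\Box$

\medskip
Next we turn to signals that need not be sparse. Here summing the entries of $v$ gives inequality (19) of \cite{ZY} directly, and we finish with the same alternative as is used there.

\begin{theorem}(Compressible recovery, \cite[Theorem 2]{ZY})
Let $1<q\leq\infty$ and $x\neq0$. Set $C_q(k,x)=\big(4k^{1-1/q}+s_q(x)^{1-1/q}\big)^{\frac{q}{q-1}}$, and assume that $\rho:=\rho_{q,C_q(k,x)}(A)>0$. Then every solution $\hat x$ of (\ref{P}) satisfies
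\begin{align*}
\norm{\hat x-x}_q&\leq\frac{2\eta}{\rho}+k^{1/q-1}\sigma_{k,1}(x),\\
\norm{\hat x-x}_1&\leq\frac{\big(4k^{1-1/q}+2s_q(x)^{1-1/q}\big)\eta}{\rho}+\Big(4+(s_q(x)/k)^{1-1/q}\Big)\sigma_{k,1}(x).
\end{align*}
\end{theorem}

\noindent
{\bf Proof.} Keep $h,\lambda,v$ as above, and write $\kappa=k^{1-1/q}$, $\sigma=\sigma_{k,1}(x)$ and $r=s_q(x)^{1-1/q}=\norm{x}_1/\norm{x}_q$. The first inequality in (\ref{chain}) did not use sparsity. Bound $|h_i|+|x_i|-|\hat x_i|$ by $2|h_i|$ at the $k$ largest entries of $|x|$, and by $2|x_i|$ at the others. Since $(\lambda-1)\norm{x}_1\leq r\norm{h}_q$, we get
\begin{align}
\norm{h}_1\leq\sum_i v_i\leq(2\kappa+r)\norm{h}_q+2\sigma. \label{comp}
\end{align}
Thus either $\norm{h}_q\leq\sigma/\kappa$, or else $\norm{h}_1\leq(4\kappa+r)\norm{h}_q$ and (\ref{cmsv}) gives $\norm{h}_q\leq2\eta/\rho$. This proves the $\ell_q$ bound. Inserting it into (\ref{comp}) yields $\norm{h}_1\leq(4\kappa+2r)\eta/\rho+(4+r/\kappa)\sigma$. \hfill$\Box$

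\medskip\noindent
{\bf Remark.} The expression $|h|+|x|-|x+h|$ and its bound $2|x|$ are familiar from the $L^1$ case of the Brezis--Lieb lemma \cite{BL}. The vector $v$ adds to it the multiple of $|x|$ that accounts for the denominator in (\ref{P}).

\section{A sharper condition for $1<q\leq2$}

The proofs of Theorems 1 and 2 are complete, and this section is a supplement to them. Because (\ref{chain}) applies H\"older's inequality only once, any better estimate of $\norm{v}_q$ improves Theorem 1. Such an estimate is available for $q\leq2$, a range that includes the value $q=1.5$ favoured by the experiments in \cite{ZY}.

\begin{theorem}
Let $1<q\leq2$, let $x\neq0$ be $k$-sparse, and assume that $\rho:=\rho_{q,2^{\frac{q}{q-1}}k}(A)>0$. Then every solution $\hat x$ of (\ref{P}) satisfies
\begin{align*}
\norm{\hat x-x}_q\leq\frac{2\eta}{\rho},\qquad
\norm{\hat x-x}_1\leq\frac{4k^{1-1/q}\eta}{\rho}.
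\end{align*}
For these $q$, Corollary 1 also holds with $2$ in place of $3$.
\end{theorem}

\noindent
{\bf Remark.} This is the CMSV condition obtained for $\ell_1$-minimization in \cite{ZY19}. For $q=2$, the level drops from $9k$ to $4k$, and the threshold $3\sqrt{k}$ of \cite{XNTW} becomes $2\sqrt{k}$. We are not aware of an earlier proof of this improvement.

\medskip\noindent
{\bf Proof.} As before, it suffices to show that $\norm{h}_1\leq2k^{1-1/q}\norm{h}_q$. For this purpose we may rescale $x$ and $\hat x$ together so that $\norm{x}_q=1$. Put $u=|x|$, $t=(\lambda-1)/2$, and make the classical (Ravi) substitution for the sides of a triangle,
\begin{align*}
a=\tfrac12\big(|h|+|x|-|\hat x|\big),\qquad b=\tfrac12\big(|h|+|\hat x|-|x|\big).
\end{align*}
Then $0\leq a\leq u$, $b\geq0$, and
\begin{align*}
|h|=a+b,\qquad |\hat x|=(u-a)+b,\qquad v=2(a+tu).
\end{align*}
If $t\leq0$, then $\norm{h}_1\leq\sum_iv_i\leq2\sum_ia_i\leq2k^{1-1/q}\norm{h}_q$, since $a$ is $k$-sparse and $0\leq a\leq|h|$.

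Now let $t>0$, and set $\mu=\sum_ia_iu_i^{q-1}\in[0,1]$. We have $\norm{u-a}_q^q\leq\sum_i(u_i-a_i)u_i^{q-1}=1-\mu$. As $q\leq2$, it follows that $\norm{u-a}_q\leq\sqrt{1-\mu}\leq1-\mu/2$. Therefore
\begin{align*}
\norm{b}_q\geq\norm{\hat x}_q-\norm{u-a}_q\geq2t+\mu/2,
\end{align*}
and in particular $2t\leq\norm{b}_q$ and $2t(\mu+t)\leq\norm{b}_q^2$. By the convexity of the $q$-th power, followed by Jensen's inequality for the concave $(q-1)$-th power with the weights $u_i^q$,
\begin{align*}
\norm{a+tu}_q^q-\norm{a}_q^q
&\leq qt\sum_{i:\,u_i>0}u_i^q\Big(\frac{a_i}{u_i}+t\Big)^{q-1}
\leq2t(\mu+t)^{q-1}\\
&=(2t)^{2-q}\big(2t(\mu+t)\big)^{q-1}\leq\norm{b}_q^q.
\end{align*}
Hence $\norm{v/2}_q^q\leq\norm{a}_q^q+\norm{b}_q^q\leq\norm{a+b}_q^q=\norm{h}_q^q$, so the last inequality in (\ref{chain}) holds with $2$ in place of $3$. \hfill$\Box$

\medskip\noindent
{\bf Remark.} Neither the constant $2$ in Theorem 3 nor the constant $3$ for $q=\infty$ can be lowered uniformly in $k$. Suppose that $x$ is $k$-sparse and $s_q(z)<s_q(x)$, and choose $A$ whose kernel is spanned by $h=z-x$. By compactness, $\rho_{q,s}(A)>0$ for all $1\leq s<s_q(h)$, and yet $x$ does not solve the noiseless problem. We give two such pairs, with $k\geq3$ and with $\mathbf{0}_n$, $\mathbf{1}_n$ denoting constant vectors of length $n$.

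For $q=\infty$, take $x=(\mathbf{1}_k,\mathbf{0}_{2k-3})$ and $z=(2,\mathbf{0}_{k-1},\mathbf{1}_{2k-3})$. Then $s_\infty(z)=k-\frac12<k=s_\infty(x)$, while $s_\infty(h)=3k-3$.

For $1<q<\infty$, take $x=(M,\mathbf{1}_{k-1},\mathbf{0}_n)$ and $z=(M,\mathbf{0}_{k-1},\frac{k-2}{n}\mathbf{1}_n)$. For large $M$,
\begin{align*}
\frac{\norm{z}_1}{\norm{z}_q}\leq1+\frac{k-2}{M}<1+\frac{k-1}{M}+O(M^{-q})=\frac{\norm{x}_1}{\norm{x}_q}.
\end{align*}
As $n\to\infty$, the ratio $\norm{h}_1/\norm{h}_q$ tends to $(2k-3)/(k-1)^{1/q}$, which is asymptotic to $2k^{1-1/q}$ as $k\to\infty$.

\section{Conclusion}

In this paper, we reduced the main recovery theorem of \cite{ZY} to H\"older's inequality for the sparse vector $|\hat x-x|-|\hat x|+\lambda|x|$, with no loss in the hypotheses or the constants. The same vector gave the bounds for compressible signals and, for $1<q\leq2$, the optimal constant in the sparse recovery condition. For $2<q<\infty$ the optimal constant lies between $2$ and $3$, and we have not determined it.

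\end{document}
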